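\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ddr}{\mathrm{d}}
\newcommand{\pp}{\mathfrak{p}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Identifiability of coverage probabilities and distinct counts from sketched data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian nonparametric methods estimate coverage probabilities and distinct counts from a hashed sketch by fitting a prior to the marginal distribution of the sketch. We determine when this distribution identifies their expected values, for $n$ observations whose symbols are hashed independently and uniformly into $J$ buckets, under an arbitrary species sampling prior. The threshold is $J\asymp\sqrt n$. Priors with the same sketch distribution have expected coverage probabilities within $6e^{-J^2/(2n)}$ in $\ell_1$. If $J=o(\sqrt n)$, there are two priors, depending on $n$ and $J$, whose sketch distributions agree at every sample size but whose missing masses at size $n$ tend to $0$ and to $1$. The missing mass and the fraction of distinct symbols admit estimators with uniformly vanishing bias, with no constraint on the variance, if and only if $J/\sqrt n\to\infty$. For fixed $J$, we also show that the sketch distribution of a Dirichlet or Pitman-Yor process forces the number of distinct symbols to grow at least as $\gamma^*\log n$, for an explicit constant $\gamma^*$. The same distribution is reproduced exactly by priors with any larger constant, and by priors with power-law growth of any exponent in $(0,1)$.
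\end{abstract}

\noindent\textbf{\textit{Keywords:}} Bayesian nonparametrics; coverage probability; Dirichlet process prior; identifiability; missing mass; Pitman-Yor process prior; random hashing; sketch.

\section{Introduction}

\subsection{Coverage probabilities from sketched data}

Suppose $n$ observations are drawn from a discrete distribution with weights $(p_i)_{i\ge1}$, and let $N_{i,n}$ count the occurrences of symbol $i$. The coverage probability of order $r\ge0$ is
\[
\pp_{r,n}=\sum_{i\ge1}p_iI(N_{i,n}=r),
\]
and $\pp_{0,n}$ is the missing mass. We write $M_{r,n}$ for the number of symbols seen exactly $r$ times, and $K_n$ for the number of distinct symbols. When the sample is available, the Good-Turing estimator $M_{1,n}/n$ of the missing mass has bias $O(1/n)$ under every distribution \citep{Goo53,Rob68}.

\citet{FS22} asked how to estimate these quantities when the symbols are hashed into $J$ buckets and only the bucket totals are kept, as in one row of a count-min sketch \citep{CM05}. Building on Bayesian nonparametric (BNP) methods for frequency queries \citep{Cai18,Dol23}, they derived posterior means under the Dirichlet process (DP) and the Pitman-Yor process (PYP), and proposed fitting the prior to the distribution of the sketch. Under the DP this distribution is Dirichlet-Multinomial and the estimators are simple, but the prior has geometric tails. The PYP has power-law tails and much less convenient formulas. Broader classes of priors and cheaper estimators for sketched data were later developed by \citet{Ber24,Ber25}.

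This approach raises a basic question. Suppose that a prior fits perfectly, in the sense that it reproduces the true distribution of the sketch. Must its estimates be right, at least on average? And must it have the right kind of tail?

\subsection{Random colourings of random partitions}

Hashing assigns a random colour to each block of the partition induced by the sample, so the question concerns the generalized divide-and-colour models of \citet{ST19}. They showed that different exchangeable partitions can give the same two-colour process; see also \citet{FoS19}. \citet{Bjo20} proved that a prior with i.i.d.\ stick-breaking variables is determined within that class by its two-colour process if and only if the colours have unequal probabilities. Their counterexamples include priors that imitate the DP for $J=2$. On the other hand, all finite colourings together determine the partition structure \citep[Corollary 9]{Pit18}. These works address uniqueness of the prior. They do not tell how far apart the coverage probabilities of two indistinguishable priors can be, as a function of $n$ and $J$.

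\subsection{Our contributions}

We consider a single uniform, fully random hash function and arbitrary species sampling priors. Our main result is a square-root law. The distribution of the sketch determines $\E[\pp_{0,n}]$ and $\E[K_n]/n$ up to a vanishing additive error if and only if $J/\sqrt n\to\infty$. The same condition is necessary and sufficient for the existence of estimators with uniformly vanishing bias. When $J=o(\sqrt n)$ the failure is complete: almost all observations can be distinct under one prior, and almost all can be repeats under another, while the Bayes factor between the two equals one on every sketch. These results concern identification and bias, and they do not assert consistency from a single sketch.

Our second result concerns the DP and PYP themselves, with $J$ fixed and $n\to\infty$. We find the best constant $\gamma^*$ such that their sketch distribution forces $\liminf K_n/\log n\ge\gamma^*$. Every larger constant, and every power law $n^\beta$ with $\beta\in(0,1)$, occurs almost surely under some prior with exactly the same sketch distribution. In particular, for every $J$ there are power-law priors whose sketch is exactly Dirichlet-Multinomial.

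\subsection{Organization of the paper}

Section~\ref{sec2} recalls the model. Section~\ref{sec3} states the results and explains their meaning for BNP estimation. Section~\ref{sec4} discusses limitations and open problems. The proofs are in the appendix.

\section{Review of BNP models for sketched data}\label{sec2}

\subsection{A BNP model under a general species sampling prior}

A prior $\Pi$ is the law of nonnegative random weights $(P_i)_{i\ge1}$ that sum to one. We set $P=\sum_iP_i\delta_{S_i}$, with distinct symbols $S_i$, and draw $X_1,X_2,\ldots$ independently from $P$. For $J\ge2$, the hash values $h(S_i)$ are independent and uniform on $[J]=\{1,\ldots,J\}$, independently of the weights and of the sampled indices. The sketch $\mathbf C_n$ and the vector $\mathbf W$ of bucket probabilities have coordinates
\[
C_{j,n}=\sum_{t=1}^nI(h(X_t)=j),\qquad W_j=\sum_{i\ge1}P_iI(h(S_i)=j),\qquad j\in[J].
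\]
For the DP \citep{Fer73} and the PYP \citep{PY97} this is the model of \citet{FS22}, in which the $S_i$ are i.i.d.\ from a base measure that gives mass $1/J$ to each bucket. We write $\text{PYP}(\alpha,\theta)$ for $\alpha\in[0,1)$ and $\theta>-\alpha$, with $\alpha=0$ being the DP. A fixed distribution $p$ is a degenerate prior, and $\E_p$ averages over both the sample and the hash values.

We call two priors \emph{$J$-equivalent} if they give $\mathbf W$ the same law. Given $\mathbf W$, the variables $h(X_t)$ are i.i.d.\ with distribution $\mathbf W$. Hence equivalent priors give the same law to the whole hashed stream, and no number of independent sketched data sets can tell them apart.

\subsection{Sampling properties}

The structural distribution of $\Pi$ is the probability measure $\mu=\E[\sum_iP_i\delta_{P_i}]$ on $(0,1]$ \citep{Pit06}. Since $N_{i,n}$ is Binomial given $P$,
\begin{equation}\label{struct}
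\E[\pp_{r,n}]=\int\binom nrx^r(1-x)^{n-r}\mu(\ddr x),\quad
\frac rn\E[M_{r,n}]=\E[\pp_{r-1,n-1}],\quad
\E[K_n]=\sum_{t=0}^{n-1}\E[\pp_{0,t}].
\end{equation}
In particular, $\E[\pp_{0,n}]\le\E[K_n]/n$. The growth of $K_n$ is governed by the ranked weights $P_{(i)}$ \citep{Kar67,GHP07}. If $P_{(i)}\sim ci^{-1/\beta}$ with $\beta\in(0,1)$, then $K_n\sim\Gamma(1-\beta)(cn)^\beta$ almost surely. If $P_{(i)}\sim ce^{-i/\gamma}$, then $K_n\sim\gamma\log n$ almost surely.

\section{Identifiability from sketched data}\label{sec3}

\subsection{Coverage probabilities under wide sketches}

We begin with the positive direction.

\begin{theorem}\label{teo_up}
Let $2\le J\le n$ and $a_0,\ldots,a_n\in[-1,1]$. Let $Y$ be either $\sum_{r=0}^na_r\pp_{r,n}$ or $n^{-1}\sum_{r=1}^na_rrM_{r,n}$. There is a function $\hat Y$ of the sketch such that, for every discrete distribution $p$,
\[
\bigl|\E_p[\hat Y(\mathbf C_n)-Y]\bigr|\le3e^{-J^2/(2n)}.
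\]
Consequently, if $\Pi$ and $\Pi'$ are $J$-equivalent, then both
\[
\sum_{r=0}^n\bigl|\E_\Pi[\pp_{r,n}]-\E_{\Pi'}[\pp_{r,n}]\bigr|
\qquad\text{and}\qquad
\sum_{r=1}^n\frac rn\bigl|\E_\Pi[M_{r,n}]-\E_{\Pi'}[M_{r,n}]\bigr|
\]
are at most $6e^{-J^2/(2n)}$.
\end{theorem}

Theorem~\ref{teo_up} is proved in Appendix~\ref{app_up}. The choice $a_r=1/r$ covers $K_n/n$. With $J\ge\sqrt{2n\log n}$ buckets the bias is at most $3/n$, which is the order achieved by the Good-Turing estimator on the full data. The theorem also gives a guarantee for BNP estimators. If a working prior $\Pi$ is equivalent to the true prior $\Pi'$, then $\E_\Pi[\pp_{r,n}\,|\,\mathbf C_n]$ has bias at most $6e^{-J^2/(2n)}$ under $\Pi'$.

The proof combines two known tools. One is the estimation of frequency moments by random roots of unity \citep{AMS99,Gan04}. The other is polynomial approximation, as used for inclusion-exclusion by \citet{LN90} and for support size estimation by \citet{WY19}.

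\subsection{Coverage probabilities under narrow sketches}

The proof of Theorem~\ref{teo_up} uses only $J$ moments of $\mu$, whereas the law of $\mathbf W$ imposes infinitely many constraints on the prior. The next theorem shows that the additional constraints do not move the threshold.

\begin{theorem}\label{teo_low}
There is an absolute constant $A$ with the following property. For all $J\ge2$ and $n\ge1$, there are $J$-equivalent priors $\Pi^-$ and $\Pi^+$ such that, with $\varepsilon=A(J^2/n)^{1/20}$,
\[
\E_{\Pi^-}[\pp_{0,n}]\le\frac{\E_{\Pi^-}[K_n]}n\le\varepsilon
\qquad\text{and}\qquad
\frac{\E_{\Pi^+}[K_n]}n\ge\E_{\Pi^+}[\pp_{0,n}]\ge1-\varepsilon.
\]
\end{theorem}

The proof is in Appendix~\ref{app_low}; the exponent $1/20$ has not been optimized. By Markov's inequality, with probability at least $1-2\sqrt\varepsilon$ the same sketch yields a Bayes estimate of the missing mass that is at most $\sqrt\varepsilon$ under $\Pi^-$ and at least $1-\sqrt\varepsilon$ under $\Pi^+$.

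The construction starts from a line segment of infinitely divisible bucket distributions, related to classical results on mixtures of Gamma laws \citep{SvH04}. Along this segment the joint law of the $J$ buckets is a polynomial of degree $J$, so interpolation gives an exact linear relation between priors. One such relation moves only a small amount of mass from rare symbols to frequent ones. The main step is to randomize the L\'evy intensity so that a continuum of these relations telescopes, which moves almost all the mass.

Together, the two theorems locate the threshold. For $Y_n$ equal to $\pp_{0,n}$ or to $K_n/n$, define
\[
\Delta(n,J)=\sup_{\Pi,\Pi'}\bigl|\E_\Pi[Y_n]-\E_{\Pi'}[Y_n]\bigr|,\qquad
B(n,J)=\inf_{\hat Y}\sup_p\bigl|\E_p[\hat Y(\mathbf C_n)-Y_n]\bigr|,
\]
where the first supremum is over $J$-equivalent pairs.

\begin{corollary}\label{cor}
Let $2\le J_n\le n$ and $n\to\infty$. For either choice of $Y_n$,
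\[
\Delta(n,J_n)\to0\iff B(n,J_n)\to0\iff J_n/\sqrt n\to\infty.
\]
If $J_n/\sqrt n\to0$, then $\Delta(n,J_n)\to1$ and $B(n,J_n)\to1/2$.
\end{corollary}

The proof is in Appendix~\ref{app_cor}. Thus, when $J=o(\sqrt n)$, no function of the sketch has asymptotically smaller worst-case bias than the constant $1/2$.

\subsection{Tail behaviour under the DP and PYP sketch distributions}

The priors in Theorem~\ref{teo_low} depend on $n$. We now fix one prior to be $\text{PYP}(\alpha,\theta)$ and ask which tails are compatible with its sketch distribution. Define
\begin{equation}\label{gammastar}
L=\log\frac J{J-1},\qquad
\kappa=\begin{cases}\theta/J&\text{if }\alpha=0,\\ \theta+(J-1)\alpha&\text{if }\alpha\in(0,1),\end{cases}
\qquad\gamma^*=\frac\kappa L.
\end{equation}

\begin{theorem}\label{teo_tail}
Fix $J\ge2$, $\alpha\in[0,1)$ and $\theta>-\alpha$.
\begin{itemize}
\item[i)] Under every prior that is $J$-equivalent to $\mathrm{PYP}(\alpha,\theta)$, $\liminf_nK_n/\log n\ge\gamma^*$ almost surely.
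\item[ii)] Let $(q_i)_{i\ge1}$ be positive, non-increasing and summable, with $q_{i+1}/q_i\to e^{-b}$ for some $0\le b<1/\gamma^*$. There is a prior, $J$-equivalent to $\mathrm{PYP}(\alpha,\theta)$, under which $P_{(i)}/q_i$ converges almost surely to a positive and finite random limit.
\end{itemize}
\end{theorem}

The two parts are proved in Appendices~\ref{app_nec} and~\ref{app_suf}. Taking $q_i=e^{-i/\gamma}$ with $\gamma>\gamma^*$ gives $K_n\sim\gamma\log n$, so the constant in i) is sharp. In particular, every PYP has an equivalent prior with geometric tails. Taking $q_i=i^{-1/\beta}$ gives $K_n$ of order $n^\beta$ for any $\beta\in(0,1)$, whatever the value of $\alpha$. For $\alpha=0$ this is a power-law prior under which, at every sample size,
\[
\Pr[\mathbf C_n=(c_1,\ldots,c_J)]=\binom n{c_1,\ldots,c_J}\frac{\Gamma(\theta)}{\Gamma(\theta+n)}\prod_{j=1}^J\frac{\Gamma(\theta/J+c_j)}{\Gamma(\theta/J)}.
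\]

As an example of i), let $J=2$, $\alpha=0$ and $\theta=2$, so that $W_1$ is uniform and $\gamma^*=1/\log2$. The deterministic weights $2^{-i}$ also make $W_1$ uniform, and they attain the bound.

The power-law conclusion extends to count-min sketches with $D$ rows. Indeed, $D$ independent hash functions of width $J$ form one hash function of width $J^D$, to which ii) applies with $b=0$.

\section{Discussion}\label{sec4}

A perfect fit to the distribution of the sketch guarantees nearly unbiased estimates when $J$ is much larger than $\sqrt n$. When $J$ is much smaller, any such guarantee must come from a restriction on the class of priors. Our negative results do not apply within a parametric family that is assumed to be correct. They are also specific to uniform hashing: sketches that subsample the symbols can estimate the $M_{r,n}$ to small additive error with very little memory \citep{CIW24}.

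Several questions remain. We have not bounded the variance of the estimators in Theorem~\ref{teo_up}, nor determined $\Delta(n,J)$ when $J^2/n$ tends to a constant. Theorem~\ref{teo_tail} leaves open the boundary case $b=1/\gamma^*$, and it does not quantify the random rank at which the prescribed tail begins. It would also be useful to know how the square-root threshold depends on the number of rows in a count-min sketch.

\appendix
\section{Proofs}

Auxiliary notation is local to each subsection, and $C$ denotes a constant that may change from line to line.

\subsection{Proof of Theorem \ref{teo_up}}\label{app_up}

For $2\le k\le J$, let $z_j=e^{2\pi\mathrm ij/k}$ if $j\le k$, and $z_j=0$ otherwise. Then $J^{-1}\sum_jz_j^m$ is $0$ for $1\le m<k$ and $k/J$ for $m=k$. Conditioning on the ties among $X_1,\ldots,X_k$ gives
\[
\E\Bigl[\prod_{t=1}^kz_{h(X_t)}\Bigr]=\frac kJ\Pr[X_1=\cdots=X_k]=\frac kJ\int x^{k-1}\mu(\ddr x).
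\]
Averaging over all sets of $k$ observations, we see that
\[
U_k=\frac Jk\binom nk^{-1}\operatorname{Re}\,[u^k]\prod_{j=1}^k(1+z_ju)^{C_{j,n}}
\]
is unbiased for $\int x^{k-1}\mu(\ddr x)$, where $[u^k]$ extracts the coefficient of $u^k$. Set $U_1=1$.

By \eqref{struct}, $\E[Y]=\int Q\,\ddr\mu$, where $Q(x)=\sum_ra'_r\binom mrx^r(1-x)^{m-r}$, $m\in\{n-1,n\}$ and $|a'_r|\le1$. Let $f(z)=Q(\sin^2(z/2))$. Since $|\sin^2(z/2)|+|\cos^2(z/2)|=\cosh(\operatorname{Im}z)$, we have $|f|\le e^{nt^2/2}$ on the strip $|\operatorname{Im}z|<t$.

We use the following theorem of \citet{Ach56}: a $2\pi$-periodic function that is real on $\mathbb R$, and analytic and bounded by $H$ on this strip, is within $(8/\pi)He^{-Jt}$ on $\mathbb R$ of a real trigonometric polynomial of degree at most $J-1$. Take $t=J/n$. As $f$ is even, the approximation may be taken even, and hence of the form $\sum_{k=1}^Jb_kx^{k-1}$ with $x=\sin^2(z/2)$. Then $\hat Y=\sum_kb_kU_k$ has bias at most $(8/\pi)e^{-J^2/(2n)}$. The $\ell_1$ bounds follow by integrating over the two priors and choosing the $a_r$ to be the signs of the differences.\qed

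\subsection{Proof of Theorem \ref{teo_low}}\label{app_low}

All constants in this subsection are absolute. Let $d=\lfloor(n/J^2)^{1/10}\rfloor$. By enlarging $A$, we may assume that $d$ is large, and it suffices to obtain $\varepsilon=Cd^{-1/2}$. Set
\[
N=10J,\qquad a=\frac1{d^2N},\qquad\eta=\frac1{d^4N},\qquad z_*=a\eta,\qquad\Lambda=\frac{dn}J.
\]
Then $\Lambda\ge d^{11}$ and $\Lambda\eta\ge d^7/10$.

\paragraph{Step 1: a polynomial family of sketch distributions.}
For an integrable function $m(x)\ge e^{-x}$ on $(0,\infty)$, let $\Pi_m$ be the prior obtained by normalizing the points of a Poisson process with intensity $Jm(x)\ddr x/x$. Before normalization, the $J$ bucket sums are i.i.d.\ with Laplace transform
\[
\phi_m(s)=\exp\Bigl\{-\int_0^\infty(1-e^{-sx})m(x)\frac{\ddr x}x\Bigr\}.
\]
For $z\in[0,1)$ let $Q_z(S)=1-z+aS+zS^2$, so that $Q_z(1)=1+a$. If $z>0$, its roots $-r$ and $-r'$ have negative real parts, and we define
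\[
g_z(x)=e^{-x}\bigl(e^{-x/a}-e^{-rx}-e^{-r'x}\bigr).
\]
Set $g_0=0$. Each $g_z$ is real, with $|g_z|\le3e^{-x}$. For $m\ge4e^{-x}$, Frullani's integral gives
\begin{equation}\label{frullani}
\phi_{m+g_z}(s)=\phi_m(s)\frac{Q_z(1+s)}{Q_0(1+s)}.
\end{equation}
This is affine in $z$, so the joint Laplace transform of the buckets is a polynomial in $z$ of degree at most $J$. Call a signed combination of priors \emph{null} if it induces the zero measure for $\mathbf W$. We conclude that, if
\begin{equation}\label{relation}
\sum_ic_i\{p(z_i)-p(0)\}=0\quad\text{for all polynomials $p$ of degree at most $J$},
\end{equation}
then $\sum_ic_i(\Pi_{m+g_{z_i}}-\Pi_m)$ is null for every integrable $m\ge4e^{-x}$.

\paragraph{Step 2: a relation with rapidly decreasing coefficients.}
For $1\le k\le d$ and $1\le l\le N/2$, let
\[
\tau_k=\frac{d+k}{4d},\qquad t_l=\frac{(2l-1)\pi}N,\qquad z_{kl}=\tau_k\sin^2(t_l/2).
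\]
Then $z_{kl}\le1/2$ and $l^2/4\le N^2z_{kl}\le5l^2$. Fix $k$, and choose $t_*\in[0,\pi/(2N)]$ with $\tau_k\sin^2(t_*/2)=z_*$. Given $p$, put $q(z)=\{p(z)-p(0)\}/z$ and
\[
G(t)=q\bigl(\tau_k\sin^2(t/2)\bigr)\Bigl\{\frac{\sin(J(t-t_*)/2)}{J\sin((t-t_*)/2)}\Bigr\}^8.
\]
This is a trigonometric polynomial of degree at most $5(J-1)<N/2$. By discrete Fourier inversion, $G(t_*)$ is a linear combination of its values at the $N$ equally spaced points $\pm t_l$, with real coefficients of modulus at most one. At $\pm t_l$ the eighth power is at most $Cl^{-8}$. Hence $q(z_*)=\sum_lb_{kl}q(z_{kl})$, where $|b_{kl}|\le Cl^{-8}$ and $b_{kl}$ does not depend on $p$. Averaging over $k$ gives \eqref{relation} for the index set $\mathcal I=\{*\}\cup\{(k,l)\}$, with
\begin{equation}\label{coef}
c_*=1,\qquad c_{kl}=-\frac{z_*b_{kl}}{d\,z_{kl}},\qquad|c_{kl}|\le Cd^{-7}l^{-10}.
\end{equation}
From now on we write $g_i=g_{z_i}$ for $i\in\mathcal I$.

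\paragraph{Step 3: the direction of the relation.}
We have $Q_{z_*}(-1/a)>0>Q_{z_*}(-2/a)$. Thus $Q_{z_*}$ has real roots $-r_1$ and $-r_2$, with $1/a<r_1<2/a$ and $r_2=1/\eta-r_1$. Moreover,
\begin{equation}\label{r1}
ar_1-1=z_*(r_1^2-1)\le4d^{-2}.
\end{equation}
Write $g_*=g^{\rm big}-g^{\rm small}$, where
\[
g^{\rm big}(x)=e^{-x}(e^{-x/a}-e^{-r_1x}),\qquad g^{\rm small}(x)=e^{-(1+r_2)x}.
\]
Both functions lie between $0$ and $e^{-x/a}$. Differentiating \eqref{frullani} at $s=0$ gives $\int g_*=-2a\eta/(1+a)$, while $\int g^{\rm small}=\eta(1+O(d^{-2}))$. So both have integral in $[\eta/2,2\eta]$.

Next we show that $R=\sum_{k,l}c_{kl}g_{kl}$ is small compared with $\eta$. Fix $l$, and put $y_k=1/z_{kl}\in[2,4N^2/l^2]$. The roots of $Q_{z_{kl}}$ are $-\lambda_k$ and $-\bar\lambda_k$, where
\[
\lambda_k=ay_k/2+\mathrm i\omega_k,\qquad\omega_k=(y_k-1-a^2y_k^2/4)^{1/2}\le2N/l.
\]
We have $\operatorname{Re}\lambda_k\ge2\beta$ with $\beta=N/(20d^2l^2)$, and therefore
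\begin{equation}\label{gnorm}
\|g_{kl}\|_1\le Cd^6l^2\eta.
\end{equation}
For $k\ne k'$ we have $|y_k-y_{k'}|\ge N^2/(10dl^2)$. The derivative of $y-1-a^2y^2/4$ is at least $1/2$ on the range of the $y_k$, so $|\omega_k-\omega_{k'}|\ge N/(80dl)$. If $|u_k|\le1$ for all $k$, the Cauchy-Schwarz inequality with weight $e^{\beta x}$ gives
\[
\int_0^\infty\Bigl|\sum_ku_ke^{-\lambda_kx}\Bigr|\ddr x
\le\Bigl(\frac1{2\beta}\sum_{k,k'}\frac1{|\lambda_k+\bar\lambda_{k'}-2\beta|}\Bigr)^{1/2}
\le\Bigl(\frac d{4\beta^2}+\frac{40d^3l}{\beta N}\Bigr)^{1/2}\le\frac{3\sqrt d}{2\beta}.
\]
We sum over $l$ using \eqref{coef}. The terms $e^{-x/a}$ contribute at most $Cd^{-6}a$, and so
\begin{equation}\label{Rnorm}
\|R\|_1\le Cd^{-1/2}\eta.
\end{equation}

\paragraph{Step 4: telescoping.}
Let $H_*=\Lambda/d$ and $H_{kl}=\Lambda d^{-8}l^{-4}$. For $v\in\mathbb R^{\mathcal I}$ define
\[
m[v]=4e^{-x}+\Lambda g^{\rm small}+\Lambda|R|+\sum_iH_i|g_i|+\sum_iv_ig_i.
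\]
Write $c=(c_i)_{i\in\mathcal I}$. If $0\le t\le\Lambda$ and $|\xi_i|\le H_i$ for all $i$, then
\begin{equation}\label{path}
m[tc+\xi]=(\Lambda-t)g^{\rm small}+tg^{\rm big}+m',\qquad m'\ge4e^{-x},\qquad\|m'\|_1\le Cd^{-1/2}\Lambda\eta,
\end{equation}
by \eqref{gnorm} and \eqref{Rnorm}. Fix a smooth probability density $\zeta$ supported in $[-1,1]$, and let $f(v)=\prod_iH_i^{-1}\zeta(v_i/H_i)$. With $e_i$ denoting the coordinate vectors, define
\[
V(v)=\int_0^\Lambda\sum_ic_i\{f(v-tc-e_i)-f(v-tc)\}\,\ddr t.
\]
Then $\int V=0$, and
\[
\int V(v)\Pi_{m[v]}\,\ddr v=\int_0^\Lambda\!\int f(\xi)\sum_ic_i\bigl(\Pi_{m[tc+\xi]+g_i}-\Pi_{m[tc+\xi]}\bigr)\ddr\xi\,\ddr t
\]
is null by Step 1. Let $\Pi^+$ and $\Pi^-$ be the mixtures of the $\Pi_{m[v]}$ with mixing densities proportional to $\max(-V,0)$ and $\max(V,0)$, respectively. These two priors are exactly $J$-equivalent.

By Taylor's formula, $\|f(\cdot-e_i)-f+\partial_if\|_1\le\frac12\|\partial_i^2f\|_1\le CH_i^{-2}$. Also, $-\sum_ic_i\partial_if(v-tc)$ is the derivative of $f(v-tc)$ with respect to $t$. Therefore
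\[
\bigl\|V-f(\cdot-\Lambda c)+f\bigr\|_1\le C\Lambda\sum_i|c_i|H_i^{-2}\le Cd^{10}/\Lambda\le C/d.
\]
The densities $f$ and $f(\cdot-\Lambda c)$ have disjoint supports, because $\Lambda>2H_*$. Hence $V\ne0$, and the mixing densities of $\Pi^+$ and $\Pi^-$ are within $C/d$ in $L^1$ of $f$ and $f(\cdot-\Lambda c)$, respectively. It remains to study $\Pi_m$ for $m$ as in \eqref{path}, with $t=0$ and with $t=\Lambda$.

\paragraph{Step 5: the two endpoints.}
Split the Poisson process into main points, which come from $\Lambda g^{\rm small}$ or $\Lambda g^{\rm big}$, and extra points, which come from $m'$. Put $T_0=J\Lambda\eta=dn\eta$. The sum of the main points has mean at least $T_0/2$ and variance at most $J\Lambda a^2=T_0^2d^3/n$. So, outside an event of probability $C/d$, the sum of all points is at least $T_0/4$. The sum of the extra points has mean at most $Cd^{-1/2}T_0$.

For $t=0$, we use $\E[1-\pp_{0,n}\,|\,P]\le\sum_i\min(P_i,nP_i^2)$ to obtain
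\[
\E[1-\pp_{0,n}]\le Cd^{-1/2}+\frac{16nJ\Lambda}{T_0^2}\int xg^{\rm small}(x)\,\ddr x\le Cd^{-1/2}+\frac{64}d.
\]
For $t=\Lambda$, the expected number of main points is at most $J\Lambda\log(ar_1)\le4n/d$, by \eqref{r1}. Since $\E[K_n/n\,|\,P]\le\sum_i\min(P_i,1/n)$, we get $\E[K_n]/n\le Cd^{-1/2}$. The remaining inequalities follow from $\E[\pp_{0,n}]\le\E[K_n]/n$.\qed

\subsection{Proof of Corollary \ref{cor}}\label{app_cor}

Integrating the bias over two equivalent priors gives $\Delta\le2B$, and the constant estimator gives $B\le1/2$. In view of Theorems~\ref{teo_up} and~\ref{teo_low}, it remains to exclude that $\Delta(n,J_n)\to0$ along a subsequence on which $J_n^2/n$ is bounded.

On such a subsequence, choose a fixed integer $u$ so large that Theorem~\ref{teo_low} holds at sample size $un$ with $\varepsilon\le1/4$. Let $\mu_n^\pm$ be the structural distributions of the resulting priors. Put $\psi(z)=e^{-z}$ if $Y_n=\pp_{0,n}$, and $\psi(z)=(1-e^{-z})/z$ if $Y_n=K_n/n$. The functions
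\[
F_n(s)=\int\psi(snx)(\mu_n^+-\mu_n^-)(\ddr x)
\]
are analytic and bounded by $2$ on $\operatorname{Re}s>0$. By \eqref{struct} and the inequality $0\le e^{-nx}-(1-x)^n\le nx^2e^{-nx}$, every prior satisfies $|\E[Y_n]-\int\psi(nx)\mu(\ddr x)|\le1/n$. Hence $\liminf F_n(u)\ge1/2$.

Now fix $w\in(0,1)$. Multiplying all weights by $w$ and adding one symbol of weight $1-w$ preserves equivalence, so $w|F_n(w)|\le\Delta(n,J_n)+2/n\to0$. By Vitali's theorem, $F_n\to0$ on the whole half-plane, which is a contradiction.\qed

\subsection{Proof of Theorem \ref{teo_tail}, part i)}\label{app_nec}

We use the Poisson representations of the DP and PYP \citep{Fer73,PY97}. Set
\begin{equation}\label{levy}
\rho(x)=\theta x^{-1}e^{-x},\ \vartheta=0\quad\text{if }\alpha=0;\qquad\rho(x)=x^{-1-\alpha},\ \vartheta=\theta\quad\text{if }\alpha>0.
\end{equation}
Take a Poisson process with intensity $\rho$ and sum $T$, tilt its law by a density proportional to $T^{-\vartheta}$, and divide the points by $T$. The resulting weights have law $\text{PYP}(\alpha,\theta)$.

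We claim that $\E[W_1\cdots W_{J-1}W_J^{-s}]<\infty$ for $0<s<\kappa$. If $\alpha=0$, this holds because $W_J$ is Beta$(\theta/J,\theta-\theta/J)$. If $\alpha>0$, the untilted bucket sums $Z_j$ are i.i.d.\ positive $\alpha$-stable variables, with finite moments of every real order below $\alpha$. Since $J-1+\theta-s>0$ and $T\ge Z_j$, the expectation is a constant multiple of
\[
\E\bigl[T^{-(J-1+\theta-s)}Z_1\cdots Z_{J-1}Z_J^{-s}\bigr]\le\E[Z_1^{-s}]\,\E\bigl[Z_1^{(s-\theta)/(J-1)}\bigr]^{J-1}<\infty.
\]

Consider now any equivalent prior, and let $D$ be the event that $X_1,\ldots,X_{J-1}$ are distinct. We compute in two ways the probability that $h(X_t)=t$ for all $t<J$ and $h(X_t)\ne J$ for all $t\le n$. This gives
\[
(J-1)^{-(J-1)}\E[e^{-LK_n}I(D)]=\E[W_1\cdots W_{J-1}(1-W_J)^{n-J+1}]=O(n^{-s}).
\]
For $\gamma<\gamma^*$, choose $s\in(\gamma L,\kappa)$. Then $\Pr[D,\,K_n\le\gamma\log n]=O(n^{\gamma L-s})$. The Borel-Cantelli lemma along $n=2^k$ and the monotonicity of $K_n$ show that $\liminf K_n/\log n\ge\gamma^*$ almost surely on $D$.

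Given $P$, this lower limit is almost surely constant, by the zero-one law. Moreover, $P$ has infinitely many atoms almost surely, since otherwise $W_J=0$ would have positive probability. Thus $\Pr[D\,|\,P]>0$, and the bound holds almost surely.\qed

\subsection{Proof of Theorem \ref{teo_tail}, part ii)}\label{app_suf}

The plan is to replace the tail far out, show that the resulting error is small in a strong norm, cancel that error exactly, and iterate. Constants may depend on $J$, $\alpha$, $\theta$ and $(q_i)$.

A \emph{configuration} is a finite or summable family of positive numbers. For a finite signed measure $M$ on configurations, let $\mathcal SM$ be the induced measure of the $J$ bucket sums. Write $|w|=\sum_jw_j$. We write $M\approx M'$ if $\mathcal SM$ and $\mathcal SM'$ have the same image under $w\mapsto w/|w|$, and we use the same symbol for densities on $(0,\infty)^J$. Rescaling all points by a constant leaves a measure unchanged up to $\approx$.

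Let $b_0=1/\theta$ if $\alpha=0$, and $b_0=0$ otherwise. Since $1/J<L$ and $\kappa b<L$, we can fix $s>\kappa$ with $s\max(b_0,b)<L$. For an integer $m\ge1$, let $\mathcal G_m$ be the space of symmetric functions $g$ on $(0,\infty)^J$ that vanish outside $\{1/8\le|w|\le1\}$, have continuous derivatives $\partial^lg$ for $l\in\{0,\ldots,m\}^J$, and satisfy
\[
\|g\|_{s,m}=\max_l\sup_w|\partial^lg(w)|\prod_{j=1}^Jw_j^{1+l_j-s}<\infty.
\]

A \emph{regular law of rate $\lambda\ge0$} is the law of independent variables $x_1,x_2,\ldots$ with smooth densities $f_i$ supported in $[u_i,2u_i]$, where
\[
\sum_iu_i<\infty,\qquad u_i=e^{-\lambda i+o(i)},\qquad\sup|f_i^{(l)}|\le u_i^{-l-1}e^{o(i)}\quad\text{for each }l\ge0.
\]
It is \emph{standardized} if $\sum_iu_i=1/4$. We may assume that $\sum_iq_i=1/4$. Let $y_i=q_i(1+U_i/i)$, where the $U_i$ are i.i.d.\ with a smooth density supported in $[0,1]$. The sequence $(y_i)$ has a standardized regular law of rate $b$.

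\begin{lemma}\label{lem_splice}
Let $(x_i)$ be independent of $(y_i)$, with a standardized regular law $R$ of rate $b_0$. Let $R_N$ be the law of $(x_1,\ldots,x_N,\lambda_Ny_1,\lambda_Ny_2,\ldots)$, where $\lambda_N=e^{-b_0N}/N$. For every $m$ and all large $N$, the measure $\mathcal SR-\mathcal SR_N$ has a density in $\mathcal G_m$, and its norm tends to zero as $N\to\infty$.
\end{lemma}

\begin{proof}
Put $R_\infty=R$. For large $N\le\infty$, the total under $R_N$ lies in $[1/8,1]$. Let $u_i$ and $f_i$ refer to $R_N$, and put $E_i=b_0\min(i,N)+b\max(i-N,0)$. For each $\delta>0$ and $l\ge0$, uniformly in $N$ and $i$,
\begin{equation}\label{unif}
u_i\ge C^{-1}e^{-E_i-\delta i},\qquad\sum_{k\ge i}2u_k\le Ce^{-E_i+\delta i},\qquad\sup|f_i^{(l)}|\le Ce^{(l+1)E_i+\delta i}.
\end{equation}
Let $\tau_j$ be the first index hashed to bucket $j$. An index avoids $k$ given buckets with probability $1-k/J\le e^{-Lk}$. Therefore
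\begin{equation}\label{first}
\Pr[\tau_1=i_1,\ldots,\tau_J=i_J]\le\prod_je^{-L(i_j-1)}.
\end{equation}
Condition on the hash values and on all points other than $x_{\tau_1},\ldots,x_{\tau_J}$. The bucket sums then have a density $\prod_jf_{\tau_j}(w_j-a_j)$, and on its support $u_{\tau_j}\le w_j\le\sum_{k\ge\tau_j}2u_k$. Choose $s'>s$ with $s'\max(b_0,b)<L$. By \eqref{unif}, for $l\le m+1$,
\[
w_j^{1+l-s'}\bigl|f_{\tau_j}^{(l)}(w_j-a_j)\bigr|\le C\exp\{s'E_{\tau_j}+(m+3+s')\delta\tau_j\}.
\]
For small $\delta$, the product of these bounds is summable against \eqref{first}. Hence $\mathcal SR_N$ has a smooth symmetric density, whose norm $\|\cdot\|_{s',m+1}$ is bounded uniformly in $N\le\infty$.

The parts of the configurations on which $R_N$ and $R$ differ have total mass tending to zero, so $\mathcal SR_N\to\mathcal SR$ weakly. By the Arzel\`a-Ascoli theorem, the derivatives appearing in $\|\cdot\|_{s,m}$ converge uniformly on $\{\min_jw_j\ge\epsilon\}$. The rest of the orthant contributes $O(\epsilon^{s'-s})$ to that norm. Letting $\epsilon\to0$ proves the claim.
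\end{proof}

We next split the intensity in \eqref{levy}. Let $\sigma=s-\kappa$ if $\alpha=0$, and $\sigma=s$ otherwise. Define
\[
\rho_0(x)=\rho(x)\Bigl(\frac x{1+x}\Bigr)^{\sigma+\alpha},\qquad\rho_1=\rho-\rho_0.
\]
The function $\rho_0$ is integrable, and it is of order $x^{\sigma-1}$ near zero. Consider independent Poisson processes with intensities $\rho_0$ and $\rho_1$. The first has finitely many points $x=(x_1,\ldots,x_k)$, and the second has sum $T_1$. Let $M$ be their joint law, tilted by $T^{-\vartheta}$ with $T=|x|+T_1$, and scaled to be a probability measure. Normalizing the points under $M$ gives $\text{PYP}(\alpha,\theta)$. Call a bounded function $F(x,T_1)$ \emph{admissible} if, for each $k$, it is continuous on $(0,\infty)^{k+1}$ and symmetric in $x$.

\begin{lemma}\label{lem_mix}
If $F\ge0$ is admissible, then the measure $FM$ is a mixture of regular laws of rate $b_0$.
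\end{lemma}

\begin{proof}
Give each point $x$ the mark $u=x/V$, where the variables $V$ are independent with a smooth density $\zeta$ supported in $[1,2]$. Before tilting, and given the marks of both processes, the points are independent. Their densities are proportional to $x\rho_j(x)\zeta(x/u)$, with $j=0$ or $1$ according to the process.

As $u\to0$, the number of marks above $u$ is almost surely asymptotic to $\theta\log(1/u)$ if $\alpha=0$, and to a multiple of $u^{-\alpha}$ otherwise. So the ranked marks satisfy $u_i=e^{-b_0i+o(i)}$. The derivative bounds hold because $x^l\rho_1^{(l)}(x)/\rho_1(x)$ is bounded near zero. Thus the conditional law is regular of rate $b_0$.

The weight $H=T^{-\vartheta}F$ is continuous on the compact space $\prod_i[u_i,2u_i]$. For each $r$, fix a smooth product partition of unity $\{\varphi\}$ of mesh $1/r$ in the variables $x_1/u_1,\ldots,x_r/u_r$. The function $H_1=\sum_\varphi(\min_{\operatorname{supp}\varphi}H)\varphi$ satisfies $0\le H-H_1\le\frac12\sup H$ for large $r$, by uniform continuity. Take the least such $r$ and repeat with $H-H_1$. This writes $H$, measurably in the marks, as a countable sum of nonnegative products of finitely many smooth functions of one coordinate each. Reweighting a regular law by such a product gives a multiple of a regular law of the same rate.
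\end{proof}

\begin{lemma}\label{lem_inv}
There are $m$ and $C$ such that every $g\in\mathcal G_m$ satisfies $g\approx FM$ for an admissible $F$ with $\sup|F|\le C\|g\|_{s,m}$.
\end{lemma}

\begin{proof}
Assume $\|g\|_{s,m}\le1$. Let $\nu_0$ and $\nu_1$ be the laws of the bucket sums of the two untilted Poisson processes. Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

\emph{Finite configurations.} Let $c$ be a symmetric continuous function on $(0,\infty)^J$, supported in $|x|\le4$ if $\alpha=0$, such that
\begin{equation}\label{dom}
|c(x)|\le C\prod_j\rho_0(x_j).
\end{equation}
For a partition $\pi$ of $[J]$, let $x_\pi$ be the configuration of block sums of $x$, and let $a_\pi=\prod_{B\in\pi}(-1)^{|B|-1}(|B|-1)!$. By M\"obius inversion on partitions, $\sum_\pi a_\pi J^{|\pi|}\mathcal S\delta_{x_\pi}$ counts exactly the injective assignments of $x_1,\ldots,x_J$ to buckets. Integrating against $c(x)\ddr x/J!$ gives $c=\mathcal S\beta$, for a signed measure $\beta$ on configurations with at most $J$ points.

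We have $\rho_0*\rho_0(x)\le2\|\rho_0\|_1\sup_{[x/2,x]}\rho_0\le C\rho_0(x)$, for all $x$ if $\alpha>0$ and for $x\le4$ if $\alpha=0$. Hence $\beta$ has a bounded density $f$ with respect to the Poisson law of intensity $\rho_0$. This density is continuous: write each $x_j$ as a fraction $t_j$ of its block sum, and use dominated convergence with the bound $C\prod_jt_j^{\sigma-1}$. For bounded continuous $\chi_1$ and $\chi_2$, the function $F=f(x)\chi_1(T_1)\chi_2(T)$ is therefore admissible, and, up to the normalizing constant of $M$,
\begin{equation}\label{synth}
\mathcal S(FM)=|w|^{-\vartheta}\chi_2(|w|)\,\bigl[c*\{\chi_1(|\cdot|)\nu_1\}\bigr].
\end{equation}
It remains to express $g$ in this form, up to $\approx$.

\emph{The case $\alpha=0$.} Take $m=\lfloor\kappa\rfloor+1$ and $G=e^{|w|}g$. Let $I^a$ denote convolution with $\prod_jw_j^{a-1}/\Gamma(a)$. Then
\[
I^{m-\kappa}G(w)=C\prod_jw_j^{m-\kappa}\int_{(0,1)^J}G(t_1w_1,\ldots,t_Jw_J)\prod_j(1-t_j)^{m-\kappa-1}\ddr t.
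\]
Differentiating under the integral shows that $\partial^lI^{m-\kappa}G$ is continuous and bounded by $C\prod_jw_j^{\sigma+m-1-l_j}$, for $l\in\{0,\ldots,m\}^J$. In particular, it vanishes as $w_j\to0$ when $l_j<m$. So $G_0=\partial^{(m,\ldots,m)}I^{m-\kappa}G$ satisfies $I^mG_0=I^{m-\kappa}G$, and hence $I^\kappa G_0=G$.

The measure $\nu_0*\nu_1$ is the law of $J$ independent Gamma$(\kappa,1)$ variables. Thus $g=c_0*\nu_0*\nu_1$, where $c_0=e^{-|w|}G_0$ and $|c_0|\le C\prod_jw_j^{\sigma-1}$. Each factor of $\nu_0$ is compound Poisson, consisting of an atom at zero and a continuous density that is at most $C\rho_0$ on $(0,4]$. By the convolution bound and the substitution used above, $c=\chi(|x|/2)(c_0*\nu_0)$ is continuous and satisfies \eqref{dom}. Finally, $g=\chi(|w|)(c*\nu_1)$, which has the form \eqref{synth}.

\emph{The case $\alpha>0$.} We use a telescoping reproducing formula in the style of \citet{Ryc01}. Take $m\ge s+\alpha$ and $G=|w|^\theta g$, extended by zero outside the orthant. Since $\rho_1(x)\sim x^{-1-\alpha}$ at zero, $\nu_1$ has an integrable characteristic function, and hence a bounded density. It also charges every neighbourhood of the origin. Let $Z$ have law $\tilde\nu$ proportional to $\chi(|\cdot|)\nu_1$, and define
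\[
N_\epsilon G(w)=\E[G(w-\epsilon Z)],\qquad\Phi_\epsilon=\sum_{r=1}^m(-1)^{r-1}\binom mrN_{r\epsilon}.
\]
The density of $\epsilon Z$ is at most $C\epsilon^{-J}$ and is supported in $[0,2\epsilon]^J$. Hence $|N_\epsilon G(w)|\le C\prod_jw_j^{s-1}$. When $w_{\min}=\min_jw_j\ge4m\epsilon$, the function $G-\Phi_\epsilon G$ is an average of $m$-th differences taken inside $\prod_j[w_j/2,w_j]$. Combining the two observations,
\begin{equation}\label{diff}
|G(w)-\Phi_\epsilon G(w)|\le C\min(1,\epsilon/w_{\min})^m\prod_jw_j^{s-1}.
\end{equation}
Since $\Phi_\epsilon^2G\to G$ in $L^1$ as $\epsilon\to0$,
\[
G=\Phi_1(\Phi_1G)+\sum_{l\ge0}(\Phi_{2^{-l-1}}+\Phi_{2^{-l}})\bigl[(\Phi_{2^{-l-1}}-\Phi_{2^{-l}})G\bigr].
\]
Expanding the outer operators gives $G=\sum_iN_{\epsilon_i}G_i$, with $\epsilon_i\le m$ and boundedly many $\epsilon_i$ in each dyadic interval. Each $G_i$ is symmetric, continuous, supported in $1/8\le|w|\le1+2m$, and bounded by the right side of \eqref{diff} with $\epsilon=\epsilon_i$.

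We now rescale the $i$-th term of $g=|w|^{-\theta}G$ by $1/\epsilon_i$. This gives
\[
g\approx|w|^{-\theta}(c*\tilde\nu),\qquad c(x)=\sum_i\epsilon_i^{J-\theta}G_i(\epsilon_ix).
\]
The sum is locally finite, so $c$ is continuous. Only terms with $\epsilon_i\le C/(1+|x|)$ contribute. The inequality $s>\kappa$ is equivalent to $Js-\theta>(J-1)(s+\alpha)$, and therefore
\[
\sum_i\epsilon_i^{J-\theta}|G_i(\epsilon_ix)|
\le\frac{C\prod_jx_j^{s-1}}{(1+|x|)^{Js-\theta}(1+x_{\min})^m}
\le C\prod_j\frac{x_j^{s-1}}{(1+x_j)^{s+\alpha}}=C\prod_j\rho_0(x_j).
\]
This proves \eqref{dom}. Because $M$ is finite, it also justifies summing the rescaled terms.
\end{proof}

We can now complete the proof of the theorem. We construct admissible functions with $2^{-k-1}\le F_k\le2^{-k+1}$, starting from $F_0=1$.

Given $F_k$, Lemma~\ref{lem_mix} expresses $(F_k-2^{-k-1})M$ as a mixture of regular laws, with total mass at most $2$. Standardize each component $R$. Then replace it by $R_N$, where $N$ is the first integer for which the difference in Lemma~\ref{lem_splice} lies in $\mathcal G_m$ and has norm at most $\epsilon$. Let $Q_k$ be the resulting positive measure. Integrating the differences gives
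\[
(F_k-2^{-k-1})M-Q_k\approx g,\qquad g\in\mathcal G_m,\qquad\|g\|_{s,m}\le2\epsilon.
\]
For small $\epsilon$, Lemma~\ref{lem_inv} gives $g\approx F'M$ with $|F'|\le2^{-k-2}$. Set $F_{k+1}=2^{-k-1}+F'$. This function satisfies the required bounds, and
\[
F_kM\approx Q_k+F_{k+1}M.
\]
Since $F_k\to0$ uniformly, $M\approx\sum_{k\ge0}Q_k$. The sum is thus a probability measure, and normalizing its configurations gives a prior that is $J$-equivalent to $\text{PYP}(\alpha,\theta)$.

Under each $R_N$, the $i$-th point is asymptotic to $\lambda_Nq_{i-N}$, and hence to $\lambda_Ne^{bN}q_i$. Because $(q_i)$ is non-increasing and all points are positive, the decreasing rearrangement has the same asymptotics. Dividing by the total shows that $P_{(i)}/q_i$ has a positive and finite limit almost surely.\qed

\end{document}
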